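# A closed-form probability matching prior for the empirical likelihood, with small relative error far into the tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** For the empirical likelihood of a mean, we give a data-dependent prior in closed form whose posterior quantiles have the correct frequentist tail probabilities up to a small *relative* error, even at very small levels. Mukerjee's matching prior is its quadratic approximation on the logarithmic scale. Recursive corrections raise the accuracy to any order. We find the sharp exponent for the range of levels, both under moment conditions and for bounded populations. We also show that matching in the tails characterizes the empirical likelihood and the new prior.

## 1. Introduction

A prior is probability matching if its posterior quantiles are approximate confidence limits. For the empirical likelihood [15] of a mean $\theta$, Fang and Mukerjee [7] found that no data-free prior achieves this with error $o(n^{-1/2})$. Mukerjee [12] allowed the prior to depend on the data and obtained

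$$\pi(\theta)=\exp\{-\tfrac12g_3x+(\tfrac58g_3^2-\tfrac13g_4+1)x^2\},\qquad x=(\theta-\bar X)/m_2^{1/2},\tag{1}$$

where $m_2$ is the sample variance and the $g_i$ are the standardized sample moments. The stated coverage error is $o(n^{-1})$ under four moments and $O(n^{-3/2})$ under five. He also showed that a likelihood from the standard families admits a matching prior of this form only if it agrees with the empirical likelihood to order $n^{-1}$. Chang and Mukerjee later treated two-sided regions [3] and parametric functions [4]. These results concern absolute errors at a fixed level, and we know of no sharper published result for these posteriors.

An absolute error bound says little about tail probabilities smaller than the bound itself. The present article studies the relative error. We construct priors $\pi_1,\pi_2,\ldots$, the first of which has the closed form (4) below. Let $\theta_0$ be the true mean, $\theta^{(\alpha)}$ the exact $\alpha$th posterior quantile under $\pi_k$, and $z$ the upper $\alpha$ point of the standard normal law. For an absolutely continuous population with $p\ge3$ moments, Theorem 1 gives

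$$\left|\frac{P(\theta_0\le\theta^{(\alpha)})}{\alpha}-1\right|\le C\left\{\frac{1+z}{n^{k+1/2}}+\frac{(1+z)^p}{n^{p/2-1-\varepsilon}}\right\}\tag{2}$$

for all $\alpha\le\frac12$ such that the last fraction is at most one.

At a fixed level the error is thus $O(n^{-k-1/2})$ if $p>2k+3$. If all moments exist, the relative error is $O(n^{-k})$ down to $\alpha=\exp(-n^{1-\varepsilon})$. The exponent $\frac12-\frac1p$ in the range of $z$ cannot be increased. For bounded populations, Theorem 2 reaches $\alpha=e^{-\kappa n}$ for every $\kappa$ below an explicit constant, and shows that matching fails above it. Theorem 3 extends the characterization in [12] to all orders. It also shows that the relative error of (1) is in general of order $z^3n^{-3/2}$, against $O(zn^{-3/2})$ for $\pi_1$.

Several ideas come from earlier work. The dual likelihood is due to Mykland [13], who related it to large deviations of the signed root in [14]. DiCiccio and Romano [6] studied adjustments of that root. The prior $\pi_1$ is a nonparametric analogue of the strong matching priors of Fraser and Reid [8], which rest on the modified root of [1]. The ratio $r/b$ in Section 2 is what Severini's empirical adjustment [17] gives when applied formally to the dual likelihood. Changing measure to a mixture of alternatives is familiar from sequential analysis [10], and extracting a Bernoulli component from local limit theory [11]. The form of (2) resembles the bound of Jing, Shao and Wang [9] for self-normalized sums, whose range ends at $z\asymp n^{1/6}$. Relative errors for a different, exponentially tilted, statistic are studied in [2].

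## 2. A sequence of priors: posterior quantiles

### 2.1. The priors

Let $X_1,\ldots,X_n$ be independent with a common absolutely continuous law of mean $\theta_0$ and finite variance $\sigma^2$. Put $Z_i=(X_i-\theta_0)/\sigma$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, so that $\bar\Phi(z)=\alpha$. Positive constants $c,C$ may change from line to line, and $n$ is always large.

For $\theta$ inside the sample range, let $\lambda$ be the unique number for which the $w_i=1/\{1+\lambda(X_i-\theta)\}$ are positive and $\sum w_i(X_i-\theta)=0$. The $w_i$ have average one. Define

$$D=\frac1n\sum(w_i-1-\log w_i),\quad Q=\frac1n\sum(w_i-1)^2,\quad J=\frac1n\sum(w_i-1)\log w_i.\tag{3}$$

The empirical likelihood is $e^{-nD}$ inside the sample range and zero outside. Our priors are

$$\pi_1(\theta)=\frac{|\lambda|\,Q^{1/2}}{J},\qquad \pi_k(\theta)=\pi_1(\theta)\Big[\exp\sum_{j=1}^{k-1}n^{-j}\psi_j(\theta,F_n)\Big].\tag{4}$$

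Here $\pi_1(\bar X)=m_2^{-1/2}$ by continuity, $F_n$ is the empirical law, and the brackets denote truncation to $[\frac12,2]$. The functionals $\psi_j$ are chosen in Subsection 3.2. They depend neither on $n$ nor on $\alpha$.

Let $U$ be the posterior probability of $(-\infty,\theta_0]$. Then $\theta_0\le\theta^{(\alpha)}$ if and only if $U\le\alpha$. We take $\alpha\le\frac12$ throughout. Upper quantiles are covered by replacing $X$ with $-X$.

Since $dD/d\theta=-\lambda$, the signed root $r=\operatorname{sgn}(\lambda)(2nD)^{1/2}$ decreases from $\infty$ to $-\infty$. Under $\pi_1$ its posterior density is proportional to $b\,\phi(r)$, where $b=(2DQ)^{1/2}/J$. With $\varphi(w)=w-1-\log w$, we have

$$\frac{(w-1)^2}{2\max(1,w)}\le\varphi(w)\le(1+|\log w|)(w-1)^2,$$

$$\varphi(w)\le(w-1)\log w\le C(1+|\log w|)\varphi(w).$$

Put $L=1+\max|\log w_i|$. As $\varphi(w_i)\le r^2/2$, both $L$ and $\max w_i$ are at most $C(1+r^2)$. Therefore, for every sample,

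$$c(1+|r|)^{-3}\le c'L^{-3/2}\le b\le C(1+|r|).\tag{5}$$

In particular the posterior is proper. Let $R=r(\theta_0)$, taken as $\pm\infty$ outside the sample range. Under every $\pi_k$, (5) gives

$$c(1+R_+)^{-4}e^{-R_+^2/2}\le U\le Ce^{-R_+^2/2}.\tag{6}$$

We shall also use the dual form

$$\tfrac12R_+^2=\sup_{\lambda\ge0}\ell(\lambda),\qquad \ell(\lambda)=\sum\log\{(1+\lambda Z_i)_+\}.\tag{7}$$

### 2.2. Coordinates and smoothness

Unbounded populations will be truncated at a level that grows with $n$, so we need expansions that are uniform under rescaling. A *chart* consists of an affine image $V$ of $X$, a compact interval $I$ that contains the values of $V$ and has $0$ in its interior, and a number $\eta\in(0,1]$. Put $N=n\eta$. Represent a law $F$ on $I$ by $G=F/\eta$, so that the sample is represented by $G_n=N^{-1}\sum\delta_{V_i}$. Within a chart, $\theta$ and $\lambda$ refer to the scale of $V$.

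Let $\Gamma=\{\gamma:1+\gamma v>0\text{ on }I\}$. For $\gamma\in\Gamma$ set

$$u=\frac v{1+\gamma v},\quad l=\frac{\log(1+\gamma v)}\gamma,\quad\rho=1-\eta\gamma G(u),\quad\langle f,g\rangle=G(fg)-\eta G(f)G(g).$$

The weights $1/\{\rho(1+\gamma v)\}$ are the empirical likelihood weights for $F$, with

$$\theta=\frac{\eta G(u)}\rho,\qquad\lambda=\rho\gamma,\qquad\frac{\partial(\theta/\eta)}{\partial\gamma}=-\frac{\langle u,u\rangle}{\rho^2}.\tag{8}$$

Also $Q=\eta\gamma^2\rho^{-2}\langle u,u\rangle$ and $J=\eta\gamma^2\rho^{-1}\langle u,l\rangle$. Put $s=r/\sqrt N$. Integrating $dD=-\lambda\,d\theta$ gives

$$s=\gamma\Big\{2\int_0^1y\,\frac{\langle u,u\rangle}{\rho}\Big|_{y\gamma}\,dy\Big\}^{1/2},\qquad b=\frac s\gamma\,\frac{\langle u,u\rangle^{1/2}}{\langle u,l\rangle}.\tag{9}$$

We use (8) and (9) as definitions for more general $G$. Note that $b=1$ at $\gamma=0$.

For $m\ge3$, let $\mathcal H_m$ be the $L^2$ Sobolev space of order $m$ of functions on $I$ that vanish at $0$. Unmarked norms are those of $\mathcal H_3\subset C^2(I)$ and its dual, and $\|\delta_v-\delta_{v'}\|\le C|v-v'|$. Let $\mathcal G_K$ consist of the $F/\eta$ with $|\text{mean}\,F|\le K\eta$ and $\eta/K\le\operatorname{var}F\le K\eta$. By Taylor's formula, $\mathcal G_K$ is bounded in $\mathcal H_m^*$ uniformly in $\eta$.

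Call $\Psi(\gamma,G)$ *smooth* if the following holds for all $K,m,j$ and every compact $\Lambda\subset\Gamma$. Its derivatives of orders $0,\ldots,j$ exist and are bounded for $\gamma\in\Lambda$ and $G$ within some positive distance of $\mathcal G_K$ in $\mathcal H_m^*$, with the distance and the bounds independent of $\eta$.

The derivatives of $u$ and $l$ in $v$ lie between positive constants. Hence $\langle u,u\rangle$ and $\langle u,l\rangle$, like $\rho$, are bounded above and away from zero near $\mathcal G_K$. It follows that $s$, $\log b$ and $\theta/\eta$ are smooth, and that $s$ or $\theta/\eta$ can replace $\gamma$ as a coordinate.

Smoothness is preserved by differentiation, by smooth compositions, and by dividing by $s$ a function that vanishes at $\gamma=0$. It is also preserved by *contraction*: evaluate a $G$-derivative at $(\delta_{v_1},\ldots,\delta_{v_j})$, identify some of the $v_i$, and apply $G$ in each remaining variable. Indeed $\delta_0=0$, and $v\mapsto\delta_v\in\mathcal H_m^*$ has any prescribed number of derivatives when $m$ is large.

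For now, assume only that in every chart the $j$th term in the exponent of (4) is $N^{-j}$ times a smooth function, again written $\psi_j$. Put $\psi_j=0$ for $j\ge k$.

### 2.3. Expansion of the posterior

We seek a formal series $T=s+\sum_{j\ge1}N^{-j}T_j$ and functions $c_j(G)$ such that, at fixed $G$,

$$-\tfrac12N(T^2-s^2)+\log\frac{\partial T}{\partial s}=\log b+\sum_{j\ge1}N^{-j}(\psi_j+c_j).\tag{10}$$

The leading terms give $T_1=-s^{-1}\log b$. The terms in $N^{-j}$ give $-sT_{j+1}=\psi_j+c_j+{}$a smooth expression in $T_1,\ldots,T_j$. Exactly one $c_j$ makes the right side vanish at $\gamma=0$. So (10) has a unique solution with smooth coefficients.

Truncate $T$ after the term in $N^{-q}$. If $\gamma$ lies in a compact subset of $\Gamma$ and $G_n$ is close enough to $\mathcal G_K$, then the posterior $\Pi$ satisfies

$$\Pi\big((-\infty,\theta(\gamma,G_n)]\big)=\bar\Phi\{\sqrt N\,T(\gamma,G_n)\}\{1+O(N^{-q})\}.\tag{11}$$

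To see this, take a larger compact interval in $\Gamma$ that has $0$ in its interior. On it the truncation in (4) is inactive, and (10) says that the posterior density of $s$ is proportional to $e^{-NT^2/2}(\partial T/\partial s)\{1+O(N^{-q})\}$. By (5), the part outside contributes a relative $O(e^{-cN})$ to the tail integral and to the normalizing constant. Integration gives (11).

## 3. Frequentist coverage

### 3.1. Calculation of the tail probability

From now on, derivatives in $G$ are taken with $\theta$ fixed. Suppose that the $V_i$ have law $F$, where $G=F/\eta\in\mathcal G_K$, and let $Y=G_n-G$.

Bernstein's inequality in Hilbert space [16] states that independent centred $\xi_i$ with $\|\xi_i\|\le a_1$ and $\sum E\|\xi_i\|^2\le a_2$ satisfy $P(\|\sum\xi_i\|>x)\le2\exp\{-x^2/(2a_2+2a_1x/3)\}$. Hence

$$P(\|Y\|>x)\le2e^{-cNx^2/(1+x)},\qquad E\|Y\|^j=O(N^{-j/2}).\tag{12}$$

For $\Psi$ with bounded derivatives, Taylor's formula now gives

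$$E\Psi(G_n)=\sum_{j<q}N^{-j}\mathcal E_j\Psi(G)+O(N^{-q}\|\Psi\|_{C^{2q}}).\tag{13}$$

In detail, the $i$th moment of $Y$ is a sum over partitions of $\{1,\ldots,i\}$ without singletons. A partition with $m$ blocks has weight $N^{-i}\prod_{j<m}(N-j\eta)$, and each block contributes $\eta^{-1}$ times a central moment of $\delta_V$. Thus $\mathcal E_0$ is the identity, and $\mathcal E_j$ is a sum of contractions of order at most $2j$, with coefficients polynomial in $\eta$.

Next let

$$\omega(v)=\frac{v-\theta}{1+\lambda(v-\theta)}=\rho^{-2}\{u-\eta G(u)\}.$$

The quantities $\mu_i=\eta^{-1}F(\omega^i)$ are polynomials in $\eta$, $\rho^{-1}$ and the $G(u^j)$, so they are smooth. The dual log likelihood at $\lambda+t$ has the Taylor series $N\{s^2/2-\sum_{i\ge2}\mu_i(-t)^i/i\}$. Write the Laplace expansion of the integral over $t$ of its exponential as

$$(2\pi/N)^{1/2}e^{Ns^2/2}\big/(\mu_2^{1/2}+N^{-1}l_1+\cdots).$$

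The $l_j$ are polynomials in $\mu_2^{\pm1/2}$ and the $\mu_i$. Define the formal series

$$H=(\mu_2^{1/2}+N^{-1}l_1+\cdots)\,e^{N(T^2-s^2)/2}=\sum_{j\ge0}N^{-j}H_j,\qquad H_0=\mu_2^{1/2}/b.\tag{14}$$

For a test function $f$, collecting powers of $N$ defines smooth $a_{ji}$ by

$$\sum_jN^{-j}\mathcal E_j\{Hf(T)\}=\sum_jN^{-j}\sum_{i\le2j}a_{ji}f^{(i)}(s).\tag{15}$$

Let $\mathcal D$ denote differentiation as $F$ moves in the direction $\omega F$, that is, as $G$ moves in the direction $\rho^{-2}\langle u,\cdot\rangle$. Since $\lambda$ is a stationary point of the dual likelihood, $\mathcal D(s^2/2)=\rho^{-2}\gamma\langle u,l\rangle$. By (9), this says that $\mathcal Ds=H_0$. This identity is the reason for the choice of $\pi_1$. Put

$$h_j=\sum_{i\le2j}\Big(-\frac{1}{\mathcal Ds}\,\mathcal D\Big)^i\,\frac{a_{ji}}{\mathcal Ds}.\tag{16}$$

The $h_j$ are smooth, and $h_0=1$.

We now show that these formal quantities describe the law of $T$. Let $V$ have a law $P$ on $I$ with mean $0$ and variance $\eta$. Assume that $N\ge n^\delta$ for some $\delta>0$, and that $V/\sqrt\eta$ has a density $f_0$ with

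$$\int\min\{f_0(x-\Delta),f_0(x+\Delta)\}\,dx\ge\tfrac12\qquad(0<\Delta\le\Delta_0).\tag{17}$$

Translation is continuous in $L^1$, so every density satisfies (17) for some $\Delta_0$. One $\Delta_0$ serves for all densities in a small $L^1$ neighbourhood of a given one.

For $\lambda\in\Gamma$, let $P_\lambda=(1+\lambda v)P$ and $G_\lambda=P_\lambda/\eta$. Fix $\theta=0$, so that $\gamma=\hat\lambda(G)$, the root of $G(u)=0$. Then $\hat\lambda(G_\lambda)=\lambda$, and $\mathcal D$ acts as $d/d\lambda$ along this curve. In particular $\tau(\lambda)=s(G_\lambda)$ has a positive derivative. Write $h_j(\tau)$ for $h_j(\lambda,G_\lambda)$ at $\tau=\tau(\lambda)$.

**Proposition.** *Let $A>0$, and let $\Lambda\subset\Gamma$ be a compact interval with $0$ in its interior. For all sufficiently large $q$ there exist $\epsilon>0$, a function $\chi(G)\in[0,1]$ and a bounded function $h$ with the following properties.*

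*(a) The expansion (11) holds when $\chi(G_n)>0$, and $\chi=1$ on $\mathcal T=\{G:\|G-G_\lambda\|\le\epsilon\text{ for some }\lambda\in\Lambda\}$.*

*(b) On $\tau(\Lambda)$ we have $h=\sum_{j<q}N^{-j}h_j$.*

*(c) Uniformly in $-\infty\le y<\infty$,*

$$E\big[\chi(G_n);\sqrt N\,T(G_n)\ge y\big]=\int_y^\infty\phi(x)h(x/\sqrt N)\,dx+O(n^{-A}e^{-y_+^2/2}).\tag{18}$$

*The constants depend on $P$ only through $I,\delta,\Delta_0$.*

*Proof.* Take $\chi=\chi_1(\hat\lambda)\chi_2(\|G-G_{\hat\lambda}\|^2)$ near the curve and zero elsewhere. Here $\chi_1,\chi_2$ are smooth cutoffs equal to one near $\Lambda$ and near $0$, respectively. Choose the support of $\chi_2$ so small that (11) holds and the finitely many derivatives used below are bounded. Then (a) holds for small $\epsilon$.

Choose $g\in C_c^\infty(\Gamma)$ with $g\ge0$ and $g=1$ near the support of $\chi_1$. Truncate $H$ after the term in $N^{-q+1}$. Using a further cutoff, extend $T$ to all of $\mathcal H_3^*$ with bounded derivatives, leaving it unchanged near the support of $\chi$ and near $\{G_\lambda:\lambda\in\operatorname{supp}g\}$.

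The mixture $\int g(\lambda)P_\lambda^n\,d\lambda$ has density $\int g(\lambda)\prod(1+\lambda V_i)\,d\lambda$ with respect to $P^n$. When $\chi(G_n)>0$, the function $G_n\log(1+\lambda v)$ is uniformly strictly concave on $\operatorname{supp}g$ and has bounded derivatives, so Laplace's expansion applies uniformly. By (14), the left side of (18) equals

$$\{1+O(N^{-q})\}\int_{\tau\ge y/\sqrt N}\sqrt N\phi(\sqrt N\tau)\,\nu(d\tau),\qquad\nu(d\tau)=\int g(\lambda)E_\lambda[\chi H;\,T\in d\tau]\,d\lambda.$$

Define $h$ along the curve by (15), (16) and the sum in (b), but with $\chi H$ in place of $H$ and a factor $g(\lambda)$ attached to each $a_{ji}$. Then (b) holds, and $h$ has compact support and as many bounded derivatives as we need. We claim that the Fourier transforms satisfy

$$\sup_{t\in\mathbb R}|\hat\nu(t)-\hat h(t)|=O(N^{-q/2}).\tag{19}$$

Granting this, $|\int f\,d\nu-\int fh|\le CN^{-q/2}(\|f\|_\infty+\|f'\|_\infty)$ for Lipschitz $f$. Indeed, $\nu$ and $h$ are supported in a fixed compact set, and $\|\hat f\|_1\le C(\|f\|_2+\|f'\|_2)$. Take for $f$ the function $e^{y_+^2/2}\sqrt N\phi(\sqrt N\tau)$ multiplied by an upper or lower linear ramp of width $N^{-q/4}$ at $y/\sqrt N$. As $\nu$ is positive, we obtain (18) with error $O(N^{2-q/4}e^{-y_+^2/2})$. This suffices for large $q$.

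It remains to prove (19). For $|t|\le N^{1/4}$, apply (13) to $\chi He^{itT}$ under $P_\lambda$. The remainder is $O\{N^{-q}(1+|t|)^{2q}\}=O(N^{-q/2})$. After integration against $g$, a change of variable to $\tau$ and integration by parts, the main terms give $\hat h(t)$.

For $|t|>N^{1/4}$ we have $\hat h(t)=O(|t|^{-2q})$, so we need only bound $\hat\nu(t)$. For any $G,Y$ and any fixed $m$,

$$(\chi He^{itT})(G+Y)=e^{itT(G)+itT'(G)Y}p_{G,t}(|t|^{1/2}Y)+O(|t|^{m/2}\|Y\|^m).\tag{20}$$

Here $p_{G,t}$ is a polynomial of degree less than $m$ whose coefficients, and their $G$-derivatives, are bounded. This is Taylor's formula in $|t|^{1/2}Y$ when that vector has norm at most one, and it is trivial otherwise.

*The range $N^{1/4}<|t|\le N^{3/5}$.* Use (20) at $G=G_\lambda$. By (12), the remainder has expectation $O(N^{-m/5})$. Put

$$\xi_i=N^{-1/2}(\delta_{V_i}-\eta G_\lambda),\quad f=tN^{-1/2}T'(G_\lambda),\quad\zeta=E_\lambda e^{if(\xi_1)},\quad K_t=1+|t|N^{-1/2}.$$

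The norms of $\xi_i$ and of its $\lambda$-derivatives are at most $\bar\xi_i=CN^{-1/2}(|V_i|+\eta)$. We have $E\bar\xi_i^2\le C/n$ and $K_t\bar\xi_i\le C$. As $\xi_1$ is centred, every $\lambda$-derivative of $\zeta$ is $O(K_t^2/n)$. Since $|\zeta|\le1$, the $j$th derivative of $\zeta^{n-d}$ is $O(K_t^{2j})$ for fixed $d$.

Expand the polynomial in the $\xi_i$ and group equal indices. The terms with $d$ distinct indices give $O(n^d)\zeta^{n-d}$ times an expectation involving $\xi_1,\ldots,\xi_d$ only. If an index $i$ occurs once, its factor $e^{if(\xi_i)}$ may be replaced by $e^{if(\xi_i)}-1$. The expectation and its $\lambda$-derivatives are therefore $O(K_t^dn^{-d})$.

So the main term of (20) has expectation $e^{itT(G_\lambda)}$ times an amplitude whose $j$th derivative is $O(K_t^{m+2j})$. The derivative of $T(G_\lambda)$ is bounded away from zero, and $K_t\le2|t|^{1/6}$. Integrating by parts $j$ times in $\lambda$ gives

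$$\hat\nu(t)=O(|t|^{m/6-2j/3}+N^{-m/5}).$$

Take first $m$ and then $j$ large.

*The range $|t|>N^{3/5}$.* Put $\Delta=N^{11/20}/|t|$, which tends to zero. The density $f_\lambda$ of $V/\sqrt\eta$ under $P_\lambda$ is at least $cf_0$. By (17), the function $\min\{f_\lambda(x-\Delta),f_\lambda(x+\Delta)\}$ has integral at least $c$. The average of its translates by $\pm\Delta$ is at most $f_\lambda$. Hence we can write

$$V_i=V_i'+\iota_iB_i\Delta\sqrt\eta,$$

where the pairs $(V_i',\iota_i)$ are independent, $\iota_i\in\{0,1\}$, $P(\iota_i=1)\ge c$, and the $B_i$ are further independent symmetric signs.

Condition on the pairs. Then $G_n=G'+\sum B_id_i$, where $G'$ is the conditional mean and

$$d_i=\frac{\iota_i}{2N}\big(\delta_{V_i'+\Delta\sqrt\eta}-\delta_{V_i'-\Delta\sqrt\eta}\big),\qquad\|d_i\|\le\frac{CN^{1/20}}{|t|\sqrt n}.$$

By (12), Jensen's inequality and a binomial bound, $\|G'-G_\lambda\|\le N^{-1/4}$ and $\sum\iota_i\ge cn$, except with probability smaller than any power of $1/N$.

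Now $s'(G_\lambda)\delta_v=\log(1+\lambda v)/\tau(\lambda)$, read as $v$ at $\lambda=0$. Its derivative in $v$ lies between positive constants, so the same holds for $T'(G')\delta_v$. Thus $|tT'(G')d_i|\asymp N^{1/20}n^{-1/2}$ whenever $\iota_i=1$.

Use (20) at $G=G'$. By Bernstein's inequality for $\sum B_id_i$, the remainder has expectation $O(N^{-m/4})$. The polynomial is a sum of $O(n^m)$ bounded monomials, each involving fewer than $m$ signs. Averaging over the other signs produces the factor $\prod\cos\{tT'(G')d_i\}=O\{\exp(-cN^{1/10})\}$. Since $N\ge n^\delta$, (19) follows. ∎

### 3.2. Solution of the matching conditions

The coefficient $h_j$ involves only $\psi_1,\ldots,\psi_j$. By (10), $\psi_j$ first enters $T$ through the term $-\{\psi_j(\gamma,G)-\psi_j(0,G)\}/s$ in $T_{j+1}$. From (14)–(16),

$$h_j(\gamma,G)=h_j^\circ(\gamma,G)-\psi_j(\gamma,G)+\psi_j(0,G),$$

where $h_j^\circ$ is computed with $\psi_j=0$. We define, successively,

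$$\psi_j=h_j^\circ\qquad(1\le j<k).$$

This gives a statistic that does not depend on the chart. A change of chart multiplies $s$ and $T$ by one constant, and $H$ and $\mathcal Ds$ by another. It leaves unchanged the terms of (13), which are those of the expansion of an expectation in powers of $1/n$. By induction, $N^{-j}h_j^\circ$ is $n^{-j}$ times a functional of $(\theta,F)$ alone. The chart with $V=X-\bar X$ and $I$ equal to the range of the $V_i$ defines it at every $\theta$ inside the sample range.

With this choice, for every compactly supported absolutely continuous law,

$$h_1=\cdots=h_{k-1}=0.\tag{21}$$

Indeed, let $j<k$ and suppose that $h_1,\ldots,h_{j-1}$ vanish at all such laws, which include the $P_\lambda$. Take $\eta=1$ and $y=-\infty$ in (18). By (12),

$$1=1+n^{-j}h_j(0,P)+O(n^{-j-1/2}).$$

So $h_j(0,P)=0$ for every such $P$. Our choice of $\psi_j$ makes $h_j(\gamma,G)=h_j(0,G)$, which completes the induction.

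For unbounded populations we need one more bound. In the setting of the Proposition, let $h_{ji}$ be the coefficient of $\tau^i$ in the Taylor series of $h_j(\tau)$ at zero. Then

$$|h_{ji}|\le C_{ji}\,\eta^{-1}E|V|^{2k+3}\qquad(j\ge k,\ i\ge1).\tag{22}$$

To prove this, note that the $\gamma$-derivatives of $u$ and $l$ at zero are polynomials in $v$. Division by $s$ only shifts Taylor coefficients, and every other denominator or radicand in our construction equals $\pm1$ at $(0,G_0)$. Hence $h_{ji}$ is a universal polynomial in $\eta$ and the $G_0(v^m)$, $m\ge3$. Give $\eta$ weight $2$ and $G_0(v^m)$ weight $m-2$. Invariance of $N^{-j}h_{ji}\tau^i$ under rescaling shows that only the part of weight $d=2j+i$ contributes.

Let $\mu=\eta^{-1}v^2P$, which is a probability measure. Then $G_0(v^m)=\int v^{m-2}d\mu$ and $\eta^{1/2}\le\int|v|\,d\mu$. By Lyapunov's inequality, a monomial of weight $d$ is bounded by $\int|v|^dd\mu$. Since $d\ge2k+1$ and $I$ is bounded, (22) follows.

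## 4. Implications

### 4.1. Populations with finitely many moments

**Theorem 1.** *Let $k\ge1$ and $p\ge3$, and use the prior $\pi_k$.*

*(a) If $E|X_1|^p<\infty$ and $\varepsilon>0$, then (2) holds for all large $n$ and all $\alpha\le\frac12$ with $(1+z)^p\le n^{p/2-1-\varepsilon}$. The constant $C$ is free of $n$ and $\alpha$.*

*(b) If $\frac12-\frac1p<\beta<\frac12$, there are a population with $E|X_1|^p<\infty$ and levels with $z\sim n^\beta$ for which $P(\theta_0\le\theta^{(\alpha)})/\alpha\to\infty$.*

*Proof.* (a) Put $\delta=\varepsilon/(p+1)$, $M=n^{1/2-\delta}/(1+z)$ and $e_n=nM^{-p}$. Then $e_n\le1$ and $M\to\infty$. Call $Z_i$ an outlier if $|Z_i|>M$.

*Samples without outliers.* Let $P'$ be the law of $X_1$ given $|Z_1|\le M$, with mean $\theta'$ and standard deviation $\sigma'$. Use the chart

$$V=\frac{X-\theta'}{\sigma'M},\qquad I=[-2,2],\qquad\eta=M^{-2},\qquad N=(1+z)^2n^{2\delta}.$$

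The standardized densities converge in $L^1$, so (17) holds uniformly. By (12), $P'(G_n\notin\mathcal T)\le2e^{-cN}$, which is $O(\alpha n^{-A})$ for every $A$.

Put $\bar\beta=1+M^{2k+3-p}$, so that $\eta^{-1}E|V|^{2k+3}\le C\bar\beta M^{-2k-1}$. By (21), (22), Taylor's formula and the boundedness of $h$, for any fixed $m$,

$$|h(x/\sqrt N)-h(0)|\le C\{|x|n^{-k-1/2}\bar\beta+(|x|/\sqrt N)^m\}.$$

Take $m$ large, noting that $(1+z)/\sqrt N=n^{-\delta}$. Then (18) with $y=-\infty$ gives $h(0)=1+O(n^{-k-1/2}\bar\beta)$. Using (18) again, for $-1\le y\le z+1$,

$$E'[\chi;\sqrt NT\ge y]=\bar\Phi(y)\big[1+O\{(1+z)n^{-k-1/2}+e_n\}\big].\tag{23}$$

Here we used $(1+z)n^{-k-1/2}M^{2k+3-p}\le e_n$.

In (23), $T$ is evaluated at $\theta'$. Since $|\theta'-\theta_0|=O(M^{1-p})$, passing to $\theta_0$ changes the coordinate $\theta/\eta$ by $O(M^{2-p})$. It therefore changes $\sqrt NT$ by $O(e_nN^{-1/2})$. Now (11) and (23) give

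$$P'(U\le\alpha)=\alpha\big[1+O\{(1+z)n^{-k-1/2}+e_n\}\big].\tag{24}$$

Also $R=\sqrt NT+O(N^{-1/2})$ on $\mathcal T$. Hence

$$P'\{\bar\Phi(R_+)\le\alpha'\}\le C\alpha'\qquad(\alpha'\ge\alpha).\tag{25}$$

The same argument, with $M$ unchanged, gives (25) uniformly for sample sizes between $n/2$ and $n$.

*Samples with outliers.* Fix two disjoint compact intervals that exclude $0$ and have positive probability under the law of $Z_1$. Outside an event of probability $O(e^{-cn})$, each contains at least $cn$ of the $Z_i$, and there are at most $n/2$ outliers. We may discard the exceptional event, because $z^2\le n^{1-2/p}$. Let $\Omega$ be the product of $1+|Z_i|/M$ over the outliers, and put $y=\min(R_+,z)$.

If $0\le r\le z+1$, then $D=o(1)$, so each interval contains an observation with $\frac12\le w_i\le2$. As $1/w_i$ is affine in $Z_i$, all the $1/w_i$ are at most $CM\Omega$. Also $w_i\le n$. Thus $L^{3/2}\le C\Omega(\log n)^{3/2}$. If $R_+<z$, integrate (5) over $[y,y+1]$. Otherwise $\bar\Phi(y)=\alpha$. In both cases,

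$$U\le\alpha\quad\Longrightarrow\quad\bar\Phi(y)\le C\alpha\,\Omega(\log n)^{3/2}.\tag{26}$$

Next, $\sup_{0\le\lambda\le1/M}\ell(\lambda)\ge y^2/2$. This follows from (7) unless the maximizer there exceeds $1/M$. In that case $\ell'(1/M)\ge0$, and with $t_i=Z_i/M$,

$$\ell(1/M)\ge\sum\Big\{\log(1+t_i)-\frac{t_i}{1+t_i}\Big\}\ge cN\ge z^2/2,$$

because all terms are nonnegative and $cn$ of them exceed $cM^{-2}$.

Let $R^\circ$ be the signed root at $\theta_0$ after the outliers are removed. It follows that $(R^\circ_+)^2\ge y^2-2\log\Omega$. Since $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$, we get $\bar\Phi(R_+^\circ)\le C\Omega^2\bar\Phi(y)$.

Given the outliers, the other observations are independent with law $P'$. By (25) and (26), samples with outliers contribute to $P(U\le\alpha)$ at most

$$C\alpha(\log n)^{3/2}\sum_{j\ge1}\binom nj\big(E[(1+|Z_1|/M)^3;|Z_1|>M]\big)^j\le C\alpha\,e_n(\log n)^{3/2}.$$

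The probability of having no outlier is $1-O(e_n)$. Together with (24), this proves (2).

(b) Take Student's law with $p'>p$ degrees of freedom, where $\beta>\frac12-\frac1{p'}$. Put $\lambda=n^{\beta-1/2}$ and $c_\lambda=E(1+\lambda Z_1)_+$. Then $c_\lambda\ge1+c\lambda^{p'}$, so $c_\lambda^n$ grows faster than any power of $n$.

Under the law with density $(1+\lambda Z_1)_+/c_\lambda$ relative to the population, $\log(1+\lambda Z_1)$ has mean $K_\lambda\sim\lambda^2/2$, variance asymptotic to $\lambda^2$, and third absolute moment $O(\lambda^3)$. By the Berry–Esseen theorem, for a large fixed $C$, the event $nK_\lambda\le\ell(\lambda)\le nK_\lambda+C$ has probability at least $cn^{-\beta}$ under this law. Hence

$$P\{\ell(\lambda)\ge nK_\lambda\}\ge cn^{-\beta}c_\lambda^ne^{-nK_\lambda}.$$

On this event, (6) and (7) give $U\le Ce^{-nK_\lambda}$. Take this bound as $\alpha$. ∎

### 4.2. Bounded populations and exponentially small levels

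Suppose that $Z_1$ is bounded, and let $-a$ be the lower end of its support. Define

$$\kappa(\lambda)=\sup_{0<t<1}\frac{\log E(1+\lambda Z_1)_+^t}{t-1},\qquad\kappa_*=\inf_{\lambda\ge1/a}\kappa(\lambda).\tag{27}$$

For $0\le\lambda\le1/a$, convexity in $t$ gives $\kappa(\lambda)=E(1+\lambda Z_1)\log(1+\lambda Z_1)$, which is continuous and strictly increasing. For $\lambda>1/a$, letting $t\to0$ gives $\kappa(\lambda)\ge-\log P(1+\lambda Z_1>0)$, a positive and nondecreasing bound. As $\kappa(\cdot)$ is lower semicontinuous, $\kappa_*>0$.

**Theorem 2.** *Let the population be bounded, and use the prior $\pi_k$.*

*(a) If $0<\kappa<\kappa_*$, then uniformly for $e^{-\kappa n}\le\alpha\le\frac12$,*

$$P(\theta_0\le\theta^{(\alpha)})=\alpha\big[1+O\{(1+z)n^{-k-1/2}\}\big].$$

*(b) If $\kappa>\kappa_*$ and $\alpha=e^{-\kappa n}$, then $P(\theta_0\le\theta^{(\alpha)})/\alpha\ge e^{cn}$ for large $n$.*

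*Proof.* (a) Use the chart with $V=Z$, $\eta=1$ and $I$ the convex hull of the support. Then $\tau(\lambda)^2/2=\kappa(\lambda)$ for $0\le\lambda<1/a$. Choose $\Lambda$ with a right end $\lambda_+<1/a$ such that $\kappa(\lambda_+)>\kappa$.

By (21), $|h(\tau)-h(0)|\le Cn^{-k}|\tau|$ on $\tau(\Lambda)$. Values $\tau>\tau(\lambda_+)$ contribute $O(\alpha e^{-cn})$ to (18). The argument for (23) and (24) therefore gives the assertion, once we show that

$$P(U\le\alpha,\ G_n\notin\mathcal T)=O(\alpha e^{-cn}).$$

By (6), $U\le\alpha$ implies $R_+^2/2\ge W$, where $W=\log(1/\alpha)-C\log n$. If $W\le0$, then (12) suffices. Otherwise let $\hat\lambda\in(0,\infty]$ be the maximizer in (7). There are three cases.

First suppose that $\hat\lambda\le\lambda_+$. Then $\ell(\lambda)\ge W-C$ at some point of a grid of mesh $1/n$ in $[0,\lambda_+]$. At each grid point, change measure to $P_\lambda$ and apply (12) to the event $G_n\notin\mathcal T$. The total probability is at most $Cne^{-W-cn}$.

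Next suppose that $\hat\lambda\ge\lambda_1$, where $\lambda_1$ is a large constant. Then every $Z_i$ exceeds $-1/\lambda_1$. If $x>0$ and $\lambda xP(Z_1>x)\ge1$, then $E(1+\lambda Z_1)_+^t\ge P(Z_1>x)^{1-t}$. Letting $\lambda\to\infty$ and then $x\to0$ gives $P(Z_1>0)\le e^{-\kappa_*}$. So for large $\lambda_1$ this case has probability at most $e^{-\kappa n-cn}$.

Finally, every $\lambda\in[\lambda_+,\lambda_1]$ has $\kappa(\lambda)>\kappa$. By dominated convergence there are $t\in(0,1)$ and a neighbourhood $O$ of $\lambda$ with

$$E\sup_{\lambda'\in O}(1+\lambda'Z_1)_+^t\le e^{-(1-t)\kappa-c}.$$

Markov's inequality and $W\le\kappa n$ give $P(\sup_O\ell\ge W)\le e^{-W-cn}$. A finite cover of $[\lambda_+,\lambda_1]$ completes the proof of (a).

(b) Let $\varphi_\lambda(t)=\log E(1+\lambda Z_1)_+^t$, extended by continuity to $t=0$, and let $I_\lambda(x)=\sup_{t\ge0}\{tx-\varphi_\lambda(t)\}$. For $\lambda>1/a$ we have $\varphi_\lambda(1)>0$. The derivative $\varphi_\lambda'(1)$ is continuous in $\lambda$. It tends to infinity with $\lambda$, since it is at least $\varphi_\lambda(1)$ by Jensen's inequality.

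Choose $\lambda\ge1/a$ with $\kappa(\lambda)<\kappa$. If $\varphi_\lambda'(1)<\kappa$, increase $\lambda$ until equality holds. Then $I_\lambda(\kappa)=\kappa-\varphi_\lambda(1)<\kappa$. If instead $\varphi_\lambda'(1)\ge\kappa$, then $\lambda>1/a$ and the supremum defining $I_\lambda(\kappa)$ is attained in $[0,1]$. Its value is at most $t\kappa+(1-t)\kappa(\lambda)$ if $t<1$, and is $\kappa-\varphi_\lambda(1)$ if $t=1$. Again $I_\lambda(\kappa)<\kappa$.

In both cases $\kappa$ is below the essential supremum of $\log\{(1+\lambda Z_1)_+\}$. So $I_\lambda$ is continuous at $\kappa$, and $I_\lambda(\kappa')<\kappa$ for some slightly larger $\kappa'$. Cramér's theorem ([5], Section 2.2), applied conditionally on all $1+\lambda Z_i$ being positive, gives

$$P\{\ell(\lambda)\ge n\kappa'\}=\exp\{-nI_\lambda(\kappa')+o(n)\}.$$

On this event $U\le Ce^{-n\kappa'}\le\alpha$, by (6) and (7). ∎

For example, a uniform population has $\kappa_*=\log2-\frac12$. Rescale it to $[-1,1]$, which does not change $\kappa_*$. Then $\kappa(1)=\log2-\frac12$. For $\lambda>1$, the choice $t=1/\lambda$ in (27) gives $\kappa(\lambda)\ge\log2-(\lambda-1)^{-1}\log\frac{1+\lambda}2\ge\log2-\frac12$.

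## 5. Other likelihoods and priors

We first compare $\pi_1$ with (1). In the chart with $V=(X-\bar X)/m_2^{1/2}$ and $\eta=1$, we have $m_2^{1/2}\pi_1=\rho\langle u,u\rangle^{1/2}/\langle u,l\rangle$. Up to terms of order $\gamma^4$,

$$\begin{aligned}x&=-\gamma+g_3\gamma^2-(g_4-1)\gamma^3,\qquad\rho=1+\gamma^2-g_3\gamma^3,\\ \langle u,u\rangle&=1-2g_3\gamma+(3g_4-1)\gamma^2+(2g_3-4g_5)\gamma^3,\\ \langle u,l\rangle&=1-\tfrac32g_3\gamma+(\tfrac{11}6g_4-\tfrac12)\gamma^2+(\tfrac56g_3-\tfrac{25}{12}g_5)\gamma^3.\end{aligned}$$

Eliminating $\gamma$ gives

$$\log(m_2^{1/2}\pi_1)=-\tfrac12g_3x+(\tfrac58g_3^2-\tfrac13g_4+1)x^2-c_*(F_n)x^3+O(x^4),\tag{28}$$

where $c_*(F_n)=(2g_5-22g_3g_4+25g_3^3+34g_3)/24$. The first two terms are exactly the exponent in (1).

Now consider a general posterior $\Pi^\dagger$ with density proportional to $\exp\{-nA(\theta,F_n)+B(\theta,F_n)\}$, where $A$ and $B$ do not depend on $n$. Write $d=\theta-\text{mean}\,F$. Call $(A,B)$ *regular* if, among the laws on any compact interval, every nondegenerate one has a closed weak neighbourhood $\mathcal N$ with the following properties.

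(i) For $d$ near zero and $F\in\mathcal N$, the functions $A,B$ and all their $\theta$-derivatives are jointly continuous, and $A=d^2/(2\operatorname{var}F)+O(|d|^3)$.

(ii) For each $\epsilon>0$, $\Pi^\dagger(|d|>\epsilon)=O(e^{-cn})$ uniformly over $F_n\in\mathcal N$.

The pair $(D,\log\pi_1)$ is regular, by (5), (8) and (9). So is the empirical likelihood with the prior (1). Let $U^\dagger=\Pi^\dagger((-\infty,\theta_0])$.

**Theorem 3.** *Let $(A,B)$ be regular. Consider the levels with $z=n^\beta$, for all $0<\beta<\frac12$, and all bounded absolutely continuous populations $P$.*

*(a) If $P(U^\dagger\le\alpha)/\alpha\to1$ in all these cases, then every $\theta$-derivative of $A-D$ vanishes at the mean of $F$, for every nondegenerate compactly supported $F$.*

*(b) If $P(U^\dagger\le\alpha)/\alpha=1+O(n^{-1/2})$ in all these cases, then the same holds for every derivative of positive order of $B-\log\pi_1$. If $A$ and $B$ are also analytic in $\theta$ inside the sample range, then there the likelihood is the empirical likelihood and the prior is proportional to $\pi_1$.*

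*(c) For the empirical likelihood with the prior (1),*

$$P(U^\dagger\le\alpha)/\alpha=1+\{c_*(P)+o(1)\}z^3n^{-3/2}.$$

*Proof.* Let $\Pi$ be the empirical likelihood posterior under $\pi_1$. Near $d=0$, $d\Pi^\dagger/d\Pi$ is proportional to $e^{S(d)}$, where $S=-n(A-D)+B-\log\pi_1$. Fix $\epsilon>0$. By Hoeffding's inequality, we may confine $F_n$ to any weak neighbourhood of $P$ at a cost $O(e^{-cn})$, which is negligible relative to $\alpha$.

Let $\bar X+d_1$ be a quantile of $\Pi$ at a level $\alpha'\asymp\alpha$. By (6), $d_1=-\sigma zn^{-1/2}\{1+O(\epsilon)\}$ if the neighbourhood is small enough. By (i) and (ii), both posteriors have their total mass on $|d|\le n^{-1/2}\log n$, and their mass to the left of $d_1$ on $[(1+\epsilon)d_1,d_1]$, up to relative errors smaller than any power of $1/n$. Up to such an error, the mean value theorem gives

$$\log\{\Pi^\dagger(d\le d_1)/\alpha'\}=S(d')-S(d''),\tag{29}$$

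for some $d'=-\sigma zn^{-1/2}\{1+O(\epsilon)\}$ and $|d''|\le n^{-1/2}\log n$.

Suppose that the right side of (29) is $\{\xi+O(\epsilon)\}\delta_n$, where $\xi$ is a constant and $zn^{-3/2}\ll\delta_n\le1$. Then $\{U^\dagger\le\alpha\}$ lies between the two events $\{U\le\alpha e^{-(\xi\pm C\epsilon)\delta_n}\}$. As $\epsilon$ is arbitrary, Theorem 2 yields

$$\log\{P(U^\dagger\le\alpha)/\alpha\}=-\{\xi+o(1)\}\delta_n.\tag{30}$$

Let $A_j(F)$ and $B_j(F)$ be the coefficients of $d^j$ in $A-D$ and $B-\log\pi_1$. They are weakly continuous. If one of them is not identically zero, it is therefore nonzero at some bounded absolutely continuous $P$.

For (a), suppose that $j$ is least with $A_j\not\equiv0$. Then $j\ge3$. With $z=n^{1/2-1/j}$, (30) holds with $\delta_n=1$ and $\xi=-A_j(P)(-\sigma)^j\ne0$. This contradicts the hypothesis.

For (b), part (a) shows that $n(A-D)$ contributes less than any power of $1/n$ to (29). Suppose that $j\ge1$ is least with $B_j\not\equiv0$. With $z=n^{1/2-1/(4j)}$, (30) holds with $\delta_n=n^{-1/4}$ and $\xi=B_j(P)(-\sigma)^j\ne0$, again a contradiction. The last assertion follows because $D$ and $\log\pi_1$ are analytic inside the sample range.

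For (c), (28) gives (30) with $\delta_n=z^3n^{-3/2}$ and $\xi=-c_*(P)$. ∎

The matching conditions in [12] correspond to the vanishing of $A_3,A_4,B_1$ and $B_2$. Accuracy in the tails determines all the remaining coefficients, and (4) gives the resulting prior in closed form.

## 6. Concluding remarks

The prior $\pi_1$ uses only the weights that are already needed to evaluate the empirical likelihood. The corrections $\psi_j$ are given by a finite recursion, but we have not reduced them to short formulas. Our results are asymptotic, and we have not studied their accuracy in small samples.

At a fixed level, Theorem 1 gives the errors $o(n^{-1})$ and $O(n^{-3/2})$ for the exact posterior quantiles under $\pi_1$ when $p>4$ and $p>5$, respectively. Under $\pi_2$ it gives $o(n^{-3/2})$ as soon as $p>5$. Because of the factor $n^\varepsilon$ in (2), it does not recover the rates stated in [12] at exactly four and five moments. The boundary case $\kappa=\kappa_*$ of Theorem 2 is also left open, as are the extensions to vector means and to the parametric functions of [4].
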